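# Hierarchical Regularization with Unknown Noise Correlations

Claude

*Autonomous unpublished manuscript*

## Abstract

Paria, Sen, Ahmed and Das (2021) bounded the error of hierarchically regularized regression for a root with $L$ children, assuming independent noise of known variance. We treat every node of every tree, with Gaussian noise whose covariance across series is arbitrary and unknown. First, we give a convex program that determines the minimax risk for known covariance within a factor $5/4$. Second, we give an estimator that learns its weights from the residuals, even when there are far more series than time steps. Third, we determine the order of the price of not knowing the covariance, up to a constant factor in the number of residuals, and show that our estimator attains it. For example, take $K$ orthonormal basis series, $T\ge 2K$ time steps, noise level $\sigma$, and $6T<L\le e^T$ children within distance $\beta$ of their parent. The best ratio to the known-covariance minimax risk that can be guaranteed for all covariances at once is of order $1+\sigma^2K\log(L/T)/(\beta^2T^2)$. For independent noise, our bounds also reduce the constants $3$ and $6$ of the earlier theorem to $1$ and $1$.

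## 1 Introduction

Sales, energy and traffic data often come as many short time series, grouped by a product taxonomy or by geography. Neighbors in such a hierarchy tend to have similar temporal patterns, so each can help to estimate the others. They also share shocks: one promotion or one storm affects many series at once.

The HiReD model of Paria et al. (2021) expands each series in $K$ common basis series and pulls the coefficients of related nodes together. Their main theorem concerns a root with $L$ children and a known basis whose rows have norm at most $r$. It assumes i.i.d. $\mathcal N(0,\sigma^2)$ noise at the leaves and coefficients with $\|\theta_n-\theta_0\|_2\le\beta$. For ridge regression towards the root, tuned with $\sigma$ and $\beta$, it bounds the prediction error by

$$
\mathbb E\|\widehat\theta_n-\theta_n\|_\Sigma^2\le 3\,\frac{\sigma^2K}{T}\Big(1+\frac{\sigma^2K}{Tr^2\beta^2}\Big)^{-1}+6\,\frac{\sigma^2K}{TL}. \tag{1}
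$$

The gain of a factor $L$ for small $\beta$ relies on independence, and a single shared shock can reduce it to a constant. But a shock that also appears in other series can often be subtracted. Doing so requires information about an $L\times L$ covariance matrix, and only $T-K$ residual vectors are available.

**Problem Statement:** We seek an estimator that 1) applies to any node of any tree, with a separate radius on each edge, 2) is computed by convex optimization without the noise covariance, and 3) comes as close as any estimator can to the minimax risk for known covariance.

Our estimator has two components. A *hierarchical bias term* charges each combination of series for its worst-case bias. A *residual penalty* prevents the combination from fitting spurious correlations. Theorem 1 identifies the benchmark, and Theorem 2 bounds the risk of the estimator for every covariance. Our main result, Theorem 3, bounds the price of the unknown covariance from both sides. In the example of the abstract, the covariance can be learned at constant cost exactly when $\beta\gtrsim\sigma\sqrt{K\log(L/T)}/T$. For $\log L\ll T$, this threshold is far below the scale $\sigma\sqrt{K/T}$ at which pooling starts to help.

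## 2 Related Work on Pooling and Minimax Estimation

Minimax rates for tasks with nearby parameters are given by Chen et al. (2021), Duan & Wang (2023) and Blanchard et al. (2024). Chakraborty & Maity (2026) allow a different radius for each source, and study the best worst-case risk ratio when the radii are unknown. We use the same kind of ratio, with the covariance unknown and the radii known. All these works assume independent tasks.

In hierarchical forecasting, MinT (Wickramasuriya et al., 2019) combines unbiased forecasts using an estimated covariance. Yang et al. (2026) prove an upper bound for coherent kernel ridge regression that permits correlated noise. The covariance enters their bound through the total variance.

For a scalar linear functional and known covariance, Donoho (1994) showed that affine estimators are minimax within $5/4$. For vector targets under many quadratic constraints, the general theory of Juditsky & Nemirovski (2018) loses a logarithmic factor. Theorem 1 avoids this loss by combining Donoho's hardest one-dimensional subfamily with the hardest-rectangle argument of Donoho et al. (1990).

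Subtracting correlated contrasts goes back at least to Rao (1967). Armstrong & Kolesár (2021) trade variance against worst-case bias for a fixed number of moments with a consistently estimated covariance. In high dimensions, $\ell_1$ control of the weights is used for portfolios (Fan et al., 2012) and for control variates (Leluc et al., 2021). To our knowledge, no earlier work determines the price studied in Theorem 3.

Our proofs borrow two further ideas. Theorem 2 uses a weighted form of the transfer principle of Oliveira (2013, Lemma 5.1), proved by Maurey's sampling argument. The lower bound in Theorem 3 uses the energy method for projections (Kaufman, 1968). Its logarithmic factor is the one in the Gelfand widths of the $\ell_1$ ball (Garnaev & Gluskin, 1984).

## 3 Problem Setting

The hierarchy is a tree with root $0$, other nodes $1,\dots,J$, and $L\ge2$ leaves. Every internal node has at least two children. Edge $j$ joins node $j$ to its parent $\mathrm{pa}(j)$, and $L_j$ is the number of leaves in the subtree of $j$. At leaf $i$ we observe

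$$
y_i=B\theta_i+w_i\in\mathbb R^T .
$$

The $T$ rows of the noise matrix $[w_i]$ are i.i.d. $\mathcal N(0,\Omega)$ with $\Omega\succ0$. The basis $B\in\mathbb R^{T\times K}$ is known. After rotating and discarding null directions, $\Sigma=B^\top B/T$ is diagonal with entries $\lambda_1\ge\dots\ge\lambda_K>0$. We put $\lambda_{K+1}=0$ and $m=T-K$. The letters $c,C$ denote positive absolute constants.

**Hierarchically Coherent Parameters.** Every quantity defined on the leaves is extended to an internal node by averaging over the leaves of its subtree. We write $\Delta_jx=x_j-x_{\mathrm{pa}(j)}$. Given radii $\beta_j>0$ and a target node $v$, define

$$
\Theta=\{\theta:\|\Delta_j\theta\|_2\le\beta_j\ \forall j\},\qquad
\mathcal R(\widehat\theta,\Omega)=\sup_{\theta\in\Theta}\mathbb E\|\widehat\theta-\theta_v\|_\Sigma^2,\qquad
\mathcal R^*(\Omega)=\inf_{\widehat\theta}\mathcal R(\widehat\theta,\Omega),
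$$

where $\|x\|_\Sigma^2=x^\top\Sigma x$. The *two-level model* has $J=L$, all $\beta_j=\beta$, and a leaf as its target.

**Least Squares and Residuals.** Let $\widetilde\theta_n$ be the least squares estimate at node $n$. Let $\widehat z_n=Q^\top y_n\in\mathbb R^m$, where the columns of $Q$ form an orthonormal basis of $\mathrm{col}(B)^\perp$. Then

$$
\widetilde\theta_{nk}=\theta_{nk}+z^{(k)}_n/\sqrt{T\lambda_k}.
$$

By rotation invariance, $z^{(1)},\dots,z^{(K)}$ and the $m$ rows of $[\widehat z_i]$ are independent copies of $z\sim\mathcal N(0,\Omega)$. For $a\in\mathbb R^J$, set

$$
q(a)=\operatorname{Var}\Big(z_v-\sum_ja_j\Delta_jz\Big),\qquad
\widehat q(a)=\frac1m\Big\|\widehat z_v-\sum_ja_j\Delta_j\widehat z\Big\|_2^2 .
$$

Also set $s_j^2=\operatorname{Var}(\Delta_jz)$, $\widehat s_j^{\,2}=\|\Delta_j\widehat z\|_2^2/m$ and $\|a\|_\beta=\sum_j\beta_j|a_j|$.

## 4 Residual-Weighted Hierarchical Regularization

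For $A\in\mathbb R^{K\times J}$ with rows $a_1,\dots,a_K$, consider the estimator with coordinates

$$
\widehat\theta^A_k=\widetilde\theta_{vk}-\sum_ja_{kj}(\Delta_j\widetilde\theta)_k .
$$

The ridge estimator in (1), with penalty $\lambda_E$, is the case $a_{kv}=\lambda_E/(\lambda_k+\lambda_E)$ with all other entries zero.

**Hierarchical Bias Term:** Let $U=\{u\in\mathbb R_+^{K\times J}:\sum_ku_{kj}\le\beta_j^2\ \forall j\}$, and define

$$
H(A)=\max_{u\in U}\sum_k\lambda_k\Big(\sum_j|a_{kj}|\sqrt{u_{kj}}\Big)^2,\qquad
F(A)=\frac1T\sum_kq(a_k)+H(A).
$$

Write $F^*=\min_AF(A)$. The residuals are independent of $\widetilde\theta$. So whenever $A$ depends only on the residuals, the bias-variance decomposition gives

$$
\mathcal R(\widehat\theta^A,\Omega)\le\mathbb E\,F(A). \tag{2}
$$

**Residual Penalty:** Choose $\varepsilon\in(0,1]$ and an integer $0\le f\le m/2$, and put $\kappa=(\varepsilon/200)^2m$. The edges may be numbered in any fixed order.

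Edges $j\le f$ are *free*, and have weight $\omega_j=0$. For $j>f$, let $\ell_j$ be the smallest power of two that is at least $2\log(e+j/\kappa)$, and put $\omega_j=\min\{1,\sqrt{\ell_j/\kappa}\}$. Such an edge is *penalized* if $\ell_j\le\kappa$ and *dropped* otherwise. A vector or matrix is *admissible* if it vanishes on the dropped edges. Define

$$
P(a)=\sum_j\omega_js_j|a_j|,\qquad \widehat P(a)=\sum_j\omega_j\widehat s_j|a_j| .
$$

> **Algorithm 1: Parameter Recovery with Unknown Covariance**
>
> **Input:** observations $y$, basis $B$, radii $\beta_j$, target $v$, and $\varepsilon,f$.
>
> 1. Compute $\widetilde\theta$ and $\widehat z$.
> 2. Let $\widehat A$ be the admissible minimizer of least norm of $\widehat F(A)=\frac1T\sum_k\big[\widehat q(a_k)+\widehat P(a_k)^2\big]+H(A)$.
>
> **Output:** $\widehat\theta=\widehat\theta^{\widehat A}$.

*Implementation:* Step 2 is a second-order cone program of polynomial size, by Lemma 1(iii) in Appendix A.1.

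## 5 Theoretical Guarantees for Hierarchical Modeling

We begin with the benchmark. All proofs are in Appendix A.

**Theorem 1.** *For every tree, target, basis, choice of radii and covariance,*

$$
\tfrac45F^*\le\mathcal R^*(\Omega)\le F^* .
$$

**Theorem 2.** *There is $m_0(\varepsilon)$, depending only on $\varepsilon$, such that for $m\ge m_0(\varepsilon)$ and every $\Omega\succ0$, Algorithm 1 satisfies*

$$
\mathcal R(\widehat\theta,\Omega)\le\frac{1+\varepsilon}{(1-\sqrt{f/m})^2}\ \min_{A\text{ admissible}}\Big\{F(A)+\frac1T\sum_kP(a_k)^2\Big\}. \tag{3}
$$

*The minimum may be taken over all $A$ at the cost of a further factor $2$.*

These two theorems use only that the $\Delta_j$ are nonzero linear functionals of the leaves that vanish on constants. They therefore also cover crossed hierarchies, and constraints on the ancestor-leaf pairs that appear in the HiReD regularizer. In the setting of (1), they give the following.

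**Corollary 1.** *In the two-level model, suppose the rows of $B$ have norm at most $r$. Then*

$$
\mathcal R^*(\sigma^2I)\le\min\Big\{\frac{\sigma^2K}{T}\Big(1+\frac{\sigma^2K}{T\lambda_1\beta^2}\Big)^{-1},\ \frac{\sigma r\beta}{2\sqrt T}\Big\}+\frac{\sigma^2K}{TL}.
$$

*For $m\ge m_0(\varepsilon)$, Algorithm 1 with the target's edge as its only free edge attains this bound within a factor $(1+\varepsilon)(1-m^{-1/2})^{-2}$.*

Since $\lambda_1\le r^2$, the first branch gives (1) with both constants equal to one. The second is the familiar dimension-free ridge rate. It is smaller than the first term of (1) by a factor of order $\sqrt K$ when $r^2\beta^2=\sigma^2K/T$. Algorithm 1 is told neither $\sigma$ nor that the noise is independent.

With correlated noise the gain can be much larger. Take the two-level model with $\Sigma=I$. Let half of the leaves have noise $\sigma\xi_i/\sqrt2$, and let the others, including $v$, have noise $\sigma(\xi_i+\xi_0)/\sqrt2$, where the $\xi_i$ are independent standard normals. For every $\lambda_E$, ridge regression towards the root keeps at least half of the shock $\xi_0$, so its risk is at least $\sigma^2K/(8T)$. Averaging the unaffected half corresponds to a vector $a$ with $\|a\|_1=2$ and $q(a)=\sigma^2/L$. By Theorem 2, Algorithm 1 therefore has risk

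$$
O\Big(\beta^2+\frac{\sigma^2K}{TL}+\frac{\sigma^2K\log(e+L/m)}{Tm}\Big),
$$

without knowing which half is affected.

**The Price of Unknown Covariance.** Given noise levels $\sigma_j>0$, define

$$
\mathcal O=\{\Omega\succ0:s_j\le\sigma_j\ \forall j\},\qquad
\Pi=\inf_{\widehat\theta}\ \sup_{\Omega\in\mathcal O}\ \frac{\mathcal R(\widehat\theta,\Omega)}{\mathcal R^*(\Omega)} .
$$

We assume that

$$
L_j\sigma_j\le\sum_{j'\ne j:\ \mathrm{pa}(j')=\mathrm{pa}(j)}L_{j'}\sigma_{j'}\quad\text{for all } j. \tag{4}
$$

This loses no generality. The variables $L_j\Delta_jz$ sum to zero over each set of siblings, so a level that violates (4) can be lowered to equality without changing $\mathcal O$.

Number the edges so that $\rho_j=\beta_j/\sigma_j$ is nondecreasing, and set

$$
x_j=T\rho_j^2\max\Big\{1,\frac{m}{\log(e+j/m)}\Big\},\qquad
D(x)=\min_{0\le i\le K}\{i+x\lambda_{i+1}\},\qquad
\Psi(t)=\max_{t<j\le J}\frac{K}{D(x_j)} .
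$$

We put $\Psi(t)=1$ if $J\le t$. Since $D\le K$, we always have $\Psi\ge1$.

**Theorem 3.** *Suppose $m\ge m_0(1)$. For every tree, target, basis, choice of radii and noise levels satisfying (4),*

$$
c\,\Psi(6m)\ \le\ \Pi\ \le\ C\,\Psi(m/2).
$$

*The upper bound is attained by Algorithm 1 with $\varepsilon=1$ and $f=\lfloor m/2\rfloor$.*

Thus on the order of $m$ edges can be arbitrarily tight at constant cost, and the remaining edges set the price. The depth of the tree does not enter the bounds. The algorithm uses the $\sigma_j$ only to order the edges.

**Corollary 2.** *Consider the two-level model with all $\sigma_j=\sigma$ and $m\ge m_0(1)$. If $L\le m/2$, then $\Pi\asymp1$. If $L>6m$, then $\Pi\asymp K/D(x_L)$. For $\Sigma=I$, the latter reads*

$$
\Pi\asymp1+\frac{\sigma^2K}{T\beta^2}\min\Big\{1,\frac{\log(L/m)}{m}\Big\}.
$$

Indeed, $x_j$ is then nonincreasing in $j$, and $D(x)=\min\{K,x\}$ when $\Sigma=I$.

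## 6 Conclusion

We extended the error bound for hierarchical regularization to arbitrary trees and unknown correlations between series, and proved corresponding lower bounds. The two sides of Theorem 3 use the cutoffs $m/2$ and $6m$. In particular, we do not determine the two-level price in the window $m/2<L\le6m$.

We assumed a known basis, known radii, and Gaussian noise that is independent over time. Each node is estimated separately, so the estimates need not be coherent. The constants in $\kappa$ and $m_0$ are conservative, and we have not evaluated the method empirically.

## A Theory

The published results we rely on are stated as Facts 1–3 in Section A.7.

### A.1 Properties of the Bias Term

**Lemma 1.** *The function $H$ is convex, nondecreasing in each $|a_{kj}|$, and subadditive over partitions of the rows. Moreover:*

*(i) $H(A)\ge\lambda_k\|a_k\|_\beta^2$ for every $k$.*

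*(ii) If every row of $A$ is $0$ or $a$, and the rows before $k_0$ are $0$, then $H(A)\le\lambda_{k_0}\|a\|_\beta^2$.*

*(iii) With the convention $0/0=0$,*

$$
H(A)=\min\Big\{\sum_j\beta_j^2t_j:\ t\ge0,\ \lambda_k\sum_ja_{kj}^2/t_j\le1\ \forall k\Big\}.
$$

*Proof.* The first assertions follow from the definition. For (i), take $u_{kj}=\beta_j^2$ in row $k$ and zero elsewhere. Part (ii) is the triangle inequality for the vectors $(\sqrt{u_{kj}})_k$, which have norms at most $\beta_j$.

For (iii), expand the squares in the definition of $H$. The objective is a nonnegative combination of the geometric means $\sqrt{u_{kj}u_{kj'}}$, so it is concave in $u$. Slater's condition holds, and we dualize the constraints on the column sums with multipliers $t_j$. By Cauchy–Schwarz and homogeneity,

$$
\sup_{u\ge0}\Big[\lambda_k\Big(\sum_j|a_{kj}|\sqrt{u_j}\Big)^2-\sum_jt_ju_j\Big]
$$

equals $0$ if $\lambda_k\sum_ja_{kj}^2/t_j\le1$, and $+\infty$ otherwise. ∎

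By (i), $F$ and $\widehat F$ are coercive, so their minima are attained.

### A.2 Proof of Theorem 1 - Minimax Risk for Known Covariance

The upper bound is (2). We prove the lower bound in three steps.

**Step I:** We divide each radius among the $K$ coordinates. By concavity in $u$ and Fact 1,

$$
F^*=\max_{u\in U}\ \frac1T\sum_k\inf_a\Big[q(a)+T\lambda_k\Big(\sum_j|a_j|\sqrt{u_{kj}}\Big)^2\Big]. \tag{5}
$$

Take a maximizer $u^*$ and $\delta\in(0,1)$, and put $u_{kj}=(1-\delta)u^*_{kj}+\delta\beta_j^2/K$. Then $u\in U$, its entries are positive, and its value in (5) is at least $(1-\delta)F^*$.

**Step II:** We find a hard line segment for a fixed coordinate $k$. Let $\tau_j=\sqrt{T\lambda_ku_{kj}}>0$. The $k$th infimum in (5) is attained at some $a$, by coercivity. Write

$$
b=\sum_j\tau_j|a_j|,\qquad g^\top z=z_v-\sum_ja_j\Delta_jz,\qquad h=\Omega g,\qquad q=q(a)=g^\top h .
$$

The entries of $g$ sum to one, so $q>0$. The derivative of $q(\cdot)$ in $a_j$ is $-2\Delta_jh$. The optimality conditions therefore give

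$$
|\Delta_jh|\le b\tau_j,\qquad \sum_ja_j\Delta_jh=b^2 .
$$

It follows that $h_v=g^\top h+\sum_ja_j\Delta_jh=q+b^2$.

Consider the parameters $\theta_{ik}=th_i/\sqrt{T\lambda_k}$ with $|t|\le1/b$, where $t$ is unrestricted if $b=0$. They satisfy $|(\Delta_j\theta)_k|\le\sqrt{u_{kj}}$. The rescaled data for coordinate $k$ are $X=th+z^{(k)}$. Since $\Omega^{-1}h=g$, the statistic $g^\top X/q\sim\mathcal N(t,1/q)$ is sufficient for $t$. By Fact 2, the supremum over priors on $t$ of the Bayes risk for the loss $\lambda_k(\widehat\theta_k-\theta_{vk})^2$ is at least

$$
\frac{h_v^2}{T}\cdot\frac45\cdot\frac1{q+b^2}=\frac45\cdot\frac{q+b^2}{T}.
$$

**Step III:** Take the product of these priors over $k$. It is supported on $\Theta$ because $u\in U$. The data for different coordinates are independent, and the residuals are independent of both these data and the parameters. So the Bayes risks add, and $\mathcal R^*(\Omega)\ge\frac45(1-\delta)F^*$. Let $\delta\to0$. ∎

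### A.3 Proof of Theorem 2 - Error Bound for Unknown Covariance

We take $m_0(\varepsilon)$ large enough that $m\ge36$ and $\kappa\ge1$. Let $\mathcal S$ be the family of sets $S$ of penalized edges with $\sum_{j\in S}\ell_j\le3\kappa$. Since $\ell_j\ge4$, each has $|S|\le\kappa$. Also $\sum_je^{-\ell_j}\le\sum_{j\ge1}(e+j/\kappa)^{-2}\le\kappa$, and hence

$$
|\mathcal S|\le e^{3\kappa}\prod_j(1+e^{-\ell_j})\le e^{4\kappa}.
$$

Let $\phi$ be the infimum of $\widehat q(a)/q(a)$ over all $a$ supported on the free edges together with some $S\in\mathcal S$.

**Step I:** We show that, almost surely,

$$
\phi\,q(a)\le\widehat q(a)+\widehat P(a)^2\quad\text{for every admissible }a. \tag{6}
$$

Fix the data, with all $\widehat s_j>0$. Group the penalized edges into blocks according to the value $\ell$ of $\ell_j$, and put

$$
X_\ell=\sum_{j:\ell_j=\ell}\widehat s_j|a_j|,\qquad X=\sum_\ell\sqrt\ell\,X_\ell=\sqrt\kappa\,\widehat P(a).
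$$

For each block with $X_\ell>0$, let $n_\ell=\lceil\kappa X_\ell/(\sqrt\ell X)\rceil$. Replace that block of $a$ by the average of $n_\ell$ random vectors, all drawn independently. With probability $\widehat s_j|a_j|/X_\ell$, such a vector has the entry $\operatorname{sign}(a_j)X_\ell/\widehat s_j$ at position $j$ and zeros elsewhere.

The resulting vector $a'$ has mean $a$. Its penalized support belongs to $\mathcal S$, because the values $\ell$ are distinct powers of two not exceeding $\kappa$, so that

$$
\sum_\ell n_\ell\,\ell\le\kappa+\sum_\ell\ell\le3\kappa .
$$

Thus $\phi q(a')\le\widehat q(a')$. We now average over the sampling. Convexity gives $\mathbb Eq(a')\ge q(a)$. Each draw in block $\ell$ is mapped by $a\mapsto m^{-1/2}\sum_ja_j\Delta_j\widehat z$ to a vector of norm $X_\ell$. Independence then gives

$$
\mathbb E\,\widehat q(a')\le\widehat q(a)+\sum_\ell X_\ell^2/n_\ell\le\widehat q(a)+X^2/\kappa .
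$$

This proves (6).

**Step II:** We bound the second moment of $\Lambda=\max\{1,1/\phi\}$. Fix $S\in\mathcal S$. The variables $z_v$ and $\Delta_jz$, for $j$ free or in $S$, span a Gaussian space of dimension $d\le f+2\kappa\le3m/4$. In an orthonormal basis of this space, the residuals form an $m\times d$ standard Gaussian matrix $G$. For $a$ with this support, $\widehat q(a)/q(a)\ge s_{\min}(G)^2/m$.

Apply Fact 3(a) with $t=4\sqrt\kappa$, and take a union bound over $\mathcal S$. Outside an event of probability at most $e^{-4\kappa}$,

$$
\sqrt\phi\ge1-\sqrt{f/m}-\frac{6\varepsilon}{200}\ge\big(1-\sqrt{f/m}\big)\Big(1-\frac{21\varepsilon}{200}\Big).
$$

In that case $\Lambda\le(1+\varepsilon/4)(1-\sqrt{f/m})^{-2}$.

To control the exceptional event, use Fact 3(b) with $et$ in place of $t$. If $d=1$, first append an independent column, which can only decrease $s_{\min}$. Since $|\mathcal S|\le e^{m/4}$, we get

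$$
\mathbb P(\phi^{-1/2}\ge4e^2t)\le t^{-m/4}\quad\text{for }t\ge1.
$$

As $m\ge36$, this implies $\mathbb E\Lambda^4\le C$. Hölder's inequality now yields

$$
\|\Lambda\|_{L^2}\le\frac{1+\varepsilon/4}{(1-\sqrt{f/m})^2}+Ce^{-\kappa}. \tag{7}
$$

**Step III:** Fix an admissible $A$. By (6) and the choice of $\widehat A$,

$$
F(\widehat A)\le\Lambda\widehat F(\widehat A)\le\Lambda\widehat F(A).
$$

Each of $\widehat q(a_k)/q(a_k)$ and $\widehat s_j^{\,2}/s_j^2$ has law $\chi_m^2/m$, whose $L^2$ norm is $\sqrt{1+2/m}$. Minkowski's inequality in $L^4$ gives $\|\widehat P(a_k)^2\|_{L^2}\le\sqrt{1+2/m}\,P(a_k)^2$. By (2) and Cauchy–Schwarz,

$$
\mathcal R(\widehat\theta,\Omega)\le\|\Lambda\|_{L^2}\sqrt{1+2/m}\,\Big\{F(A)+\frac1T\sum_kP(a_k)^2\Big\}.
$$

With (7), this proves (3) once $m_0(\varepsilon)$ is large enough.

Finally, split an arbitrary row as $a=a'+a''$, where $a''$ is its part on the dropped edges. These edges have $\omega_j=1$, so $\sqrt{q(a')}\le\sqrt{q(a)}+P(a'')$. Hence $q(a')+P(a')^2\le2q(a)+2P(a)^2$. Zeroing entries does not increase $H$, which proves the last assertion. ∎

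### A.4 Proof of Corollary 1 - Independent Noise

Take $a_{kv}=t_k$ and all other entries zero. The variables $z_0$ and $\Delta_vz$ are independent, so

$$
F(A)\le\frac{\sigma^2K}{TL}+\frac{\sigma^2}{T}\sum_k(1-t_k)^2+\beta^2\max_k\lambda_kt_k^2 .
$$

Minimizing over a common value $t_k=t$ gives the first branch.

For the second, take $t_k=\mu/(\lambda_k+\mu)$. Then $\sum_k(1-t_k)^2\le\operatorname{tr}\Sigma/(4\mu)\le r^2/(4\mu)$ and $\lambda_kt_k^2\le\mu/4$. Choose $\mu=\sigma r/(\beta\sqrt T)$.

If edge $v$ is free, both matrices are admissible and have zero penalty, so (3) applies with $f=1$. ∎

### A.5 A Prior That the Residuals Cannot Resolve

The lower bound needs a regression problem that stays hard as its noise tends to zero. A finite packing does not suffice, since one noiseless observation would identify its element. When the dimension is large, we repeat a packing at all scales.

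**Lemma 2.** *Let $d\ge2m\ge2$ and $0<\tau\le2/5$. There is a prior on vectors $\gamma\in\mathbb R^d$ satisfying*

$$
\|\gamma\|_2\le\tfrac43,\qquad \|\gamma\|_1^2\le C\max\{1,m/\log(e+d/m)\},
$$

*with the following property. Let $Y=G\gamma+\tau g$, where $G\in\mathbb R^{m\times d}$ and $g\in\mathbb R^m$ are standard Gaussian and $G,g,\gamma$ are independent. Then there is a random $\gamma'$ such that $(\gamma',G,Y)$ has the law of $(\gamma,G,Y)$, and $\mathbb P(\|\gamma-\gamma'\|_2\ge\frac12)\ge\frac12$.*

*Proof.* Suppose first that $d/m\le e^{32}$. Use only the first $2m$ coordinates, and take $\gamma$ uniform on their unit sphere. Let $\gamma'$ be its reflection in the row space of the corresponding $m\times2m$ part of $G$. This preserves $Y$ and the joint law. The variable $\|\gamma-\gamma'\|_2^2/4$ has law $\mathrm{Beta}(m/2,m/2)$, whose median is $1/2$. The claim follows.

Now suppose $d/m>e^{32}$. Put $s=\lceil32m/\log(d/m)\rceil\le m$ and $b=\lfloor d/s\rfloor\ge d/(2m)$. A Hamming ball of radius $s/2$ in $\{1,\dots,b\}^s$ has at most $2^sb^{s/2}$ points. Greedy selection therefore gives

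$$
M\ge(b/4)^{s/2}\ge(d/m)^{s/4}\ge e^{8m}
$$

words at pairwise distances greater than $s/2$. Encode each word by placing $s^{-1/2}$ at the indicated position in each of $s$ disjoint blocks of length $b$. We obtain a set $\mathcal V$ of $M$ unit vectors with $\ell_1$ norm $\sqrt s$ and pairwise distances in $[1,\sqrt2]$.

Let $\gamma=\sum_{i\ge0}4^{-i}V_i$, with the $V_i$ independent and uniform on $\mathcal V$. Both norm bounds hold. If two sequences first differ at index $i$, their sums are at distance at least

$$
4^{-i}(1-\sqrt2/3)\ge4^{-i}/2. \tag{8}
$$

Let $\gamma'$ be a conditionally independent draw from the posterior given $(G,Y)$, with first term $V_0'$. By (8), it suffices to show $\mathbb P(V_0'=V_0)\le1/2$.

Write $p_V$ for the density of $Y$ given $G$ and $V_0=V$. Two posterior draws agree with probability at most the largest posterior mass, so

$$
\mathbb P(V_0'=V_0)\le\frac1M\,\mathbb E\int\max_{V}p_V(y)\,dy .
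$$

Since $\mathbb E\|Y\|_2^2\le2m$, the region $\|y\|_2^2>8m$ contributes at most $1/4$.

For the remaining region, let $\gamma^1,\gamma^2$ be independent draws from the prior conditioned on $V_0=V$. They first differ at index $i\ge1$ with probability at most $M^{1-i}$. Gaussian convolution and (8) give

$$
\mathbb E\int p_V^2=\mathbb E\big[2\pi(2\tau^2+\|\gamma^1-\gamma^2\|_2^2)\big]^{-m/2}
\le(2\pi)^{-m/2}\sum_{i\ge1}M^{1-i}(2\cdot4^i)^m\le\frac{2\cdot8^m}{(2\pi)^{m/2}} .
$$

The ball $\|y\|_2^2\le8m$ has volume at most $(16\pi e)^{m/2}$. By $\max_Vp_V\le(\sum_Vp_V^2)^{1/2}$ and Cauchy–Schwarz, it contributes at most

$$
\big(2\cdot8^m(8e)^{m/2}/M\big)^{1/2}\le\big(2\cdot38^me^{-8m}\big)^{1/2}\le\tfrac14 .\qquad∎
$$

### A.6 Proof of Theorem 3 - The Price of Unknown Covariance

Steps I and II prove the upper bound, and Steps III–V prove the lower bound.

**Step I:** If $J\le m/2$, all edges are free, and Theorems 1 and 2 give the upper bound. Otherwise let $x=\min_{j>m/2}x_j$, so that $\Psi(m/2)=K/D(x)$. For $j>m/2$ and $\Omega\in\mathcal O$,

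$$
\omega_j^2s_j^2\le C\sigma_j^2\min\{1,\log(e+j/m)/m\}=CT\beta_j^2/x_j .
$$

Theorem 2 therefore gives, for every matrix $A'$,

$$
\mathcal R(\widehat\theta,\Omega)\le C\Big\{\sum_k\Big[\frac{q(a_k')}{T}+\frac{\|a_k'\|_\beta^2}{x}\Big]+H(A')\Big\}. \tag{9}
$$

**Step II:** Let $A$ minimize $F$. Rows with small $\lambda_k$ may have large weights, so we modify $A$ before using (9). Let $h$ be the smallest value of $q(a_k)/T+\|a_k\|_\beta^2/x$ over its rows, attained by the row $a^*$. Form $A'$ by replacing with $a^*$ every row for which $\|a_k\|_\beta>\|a^*\|_\beta$.

Whether or not row $k$ is replaced, its bracket in (9) is at most $q(a_k)/T+h$. If $k_0$ is the first replaced row, Lemma 1 bounds the contribution of all replaced rows to $H(A')$ by

$$
\lambda_{k_0}\|a^*\|_\beta^2\le\lambda_{k_0}\|a_{k_0}\|_\beta^2\le H(A).
$$

Thus $H(A')\le2H(A)$, and $\mathcal R(\widehat\theta,\Omega)\le C(F^*+Kh)$.

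It remains to bound $h$. Let $i\in\{0,\dots,K\}$ be the largest index such that $q(a_k)/T\ge h/2$ for all $k\le i$. If $i<K$, the definition of $h$ forces $\|a_{i+1}\|_\beta^2\ge xh/2$. By Lemma 1(i),

$$
F^*\ge\frac h2\,(i+x\lambda_{i+1})\ge\frac h2\,D(x),
$$

and this also holds when $i=K$. Hence $\mathcal R(\widehat\theta,\Omega)\le CF^*K/D(x)$. Theorem 1 completes the upper bound.

**Step III:** Clearly $\Pi\ge1$. Fix an edge $j_0>6m$; we must show $\Pi\ge cK/D(x_{j_0})$. We first construct a family of covariances.

Let $\xi_1,\dots,\xi_J$ be independent standard normals. Within each set $\mathcal G$ of siblings, define

$$
\alpha_j=\frac{L_j\sigma_j}{\sum_{j'\in\mathcal G}L_{j'}\sigma_{j'}},\qquad
\zeta_j=\frac{\sigma_j}{2}\Big(\xi_j-\sum_{j'\in\mathcal G}\alpha_{j'}\xi_{j'}\Big).
$$

By (4), $\alpha_j\le1/2$, so $\sigma_j^2/16\le\operatorname{Var}\zeta_j\le\sigma_j^2/2$. The vector $\zeta$ is a nondegenerate Gaussian on the subspace

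$$
\mathcal Z=\Big\{\zeta:\sum_{j\in\mathcal G}L_j\zeta_j=0\text{ for every }\mathcal G\Big\}.
$$

Mark the edges $1,\dots,j_0$. From a sibling set with exactly one marked edge $j$, take the variable $\zeta_j/\sqrt{\operatorname{Var}\zeta_j}$. In a set with more marked edges, form as many disjoint marked pairs as possible. From each pair take

$$
\sqrt2\,(\zeta_j/\sigma_j-\zeta_{j'}/\sigma_{j'})=(\xi_j-\xi_{j'})/\sqrt2 .
$$

This produces $d\ge j_0/3>2m$ independent standard normals $\eta=(\eta_1,\dots,\eta_d)$. Each has the form $a^\top\zeta$ with $\|a\|_\beta\le4\rho_{j_0}$.

Choose $0<\tau\le2/5$ with $K\tau^2\le D(x_{j_0})$, and let $\eta_0$ be a further independent standard normal. The map $z\mapsto(z_v,(\Delta_jz)_j)$ is a linear bijection from $\mathbb R^L$ to $\mathbb R\times\mathcal Z$. For $\gamma$ in the support of the prior of Lemma 2, we may therefore define $z$ by

$$
\Delta_jz=\zeta_j,\qquad z_v=\gamma^\top\eta+\tau\eta_0 .
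$$

Its covariance $\Omega_\gamma$ is positive definite and belongs to $\mathcal O$.

**Step IV:** We bound the risk when $\Omega_\gamma$ is known. By construction there is a vector $a$ with $a^\top\zeta=\gamma^\top\eta$ and

$$
\|a\|_\beta^2\le16\rho_{j_0}^2\|\gamma\|_1^2\le Cx_{j_0}/T .
$$

Here we used $d\ge j_0/3$. We have $q(a)=\tau^2$ and $q(0)\le2$. Take the first $i$ rows of $A$ equal to $0$ and the others equal to $a$. By (2) and Lemma 1(ii),

$$
\mathcal R^*(\Omega_\gamma)\le\min_{0\le i\le K}\frac{2i+K\tau^2+Cx_{j_0}\lambda_{i+1}}{T}\le\frac{C\,D(x_{j_0})}{T}. \tag{10}
$$

**Step V:** We show that every estimator has risk at least of order $K/T$ for some $\gamma$. Draw $\gamma$ from its prior, and independently draw $\nu\sim\mathcal N(0,R^2I_K)$. Give all nodes the same parameter, $\theta_{nk}=\nu_k/\sqrt{T\lambda_k}$. This parameter lies in $\Theta$.

The data are equivalent to the residuals, the vectors $\zeta^{(1)},\dots,\zeta^{(K)}$, and

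$$
X_k=\nu_k+Z_k,\qquad Z_k=\gamma^\top\eta^{(k)}+\tau\eta_0^{(k)},\qquad k=1,\dots,K.
$$

Given an estimator $\widehat\theta$, put $\widehat Z_k=X_k-\sqrt{T\lambda_k}\,\widehat\theta_k$. Its loss is then $T^{-1}\sum_k(\widehat Z_k-Z_k)^2$.

Replace the argument $X$ of $\widehat Z_k$ by $\nu$, and call the result $\overline Z_k$. Conditionally on $\gamma$ and all the noise, the laws of $X$ and $\nu$ differ in total variation by at most $\|Z\|_2/R$. Hence the laws of $\widehat Z_k-Z_k$ and $\overline Z_k-Z_k$ differ in total variation by at most $\sqrt{2K}/R$.

The $m$ residual copies of $(\eta,z_v)$ form the pair $(G,Y)$ of Lemma 2. The rest of the residual data consists of the parts of the copies of $\zeta$ that are independent of $\eta$. Let $\Xi$ collect these parts, $\nu$, and all $\zeta^{(k)}$ and $\eta_0^{(k)}$. We may take $\Xi$ independent of $(\gamma,\gamma',G,Y)$, and $\overline Z_k$ is a function of $(G,Y,\Xi)$.

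Put $Z_k'=\gamma'^\top\eta^{(k)}+\tau\eta_0^{(k)}$. By Lemma 2, $\overline Z_k-Z_k'$ has the same law as $\overline Z_k-Z_k$, and

$$
\mathbb P(|Z_k-Z_k'|\ge\tfrac14)\ge\tfrac12\,\mathbb P(|\mathcal N(0,1)|\ge\tfrac12)\ge0.3 .
$$

The triangle inequality gives $\mathbb P(|\overline Z_k-Z_k|\ge\frac18)\ge0.15$. Summing over $k$ and letting $R\to\infty$, we obtain

$$
\sup_\gamma\mathcal R(\widehat\theta,\Omega_\gamma)\ge\frac{0.15}{64}\cdot\frac KT .
$$

Together with (10), this proves $\Pi\ge cK/D(x_{j_0})$. Maximizing over $j_0>6m$ finishes the proof. ∎

### A.7 Review of Minimax and Random Matrix Results

**Fact 1** (Sion, 1958). *Let $U$ be compact and convex. If $\varphi(A,u)$ is continuous, convex in $A\in\mathbb R^{K\times J}$ and concave in $u\in U$, then $\inf_A\max_u\varphi=\max_u\inf_A\varphi$.*

**Fact 2** (Donoho et al., 1990). *Let $X\sim\mathcal N(t,\sigma^2)$ with $|t|\le\tau\le\infty$. Under squared loss, the minimax risk equals the supremum of the Bayes risks, and is at least $\frac45(\sigma^{-2}+\tau^{-2})^{-1}$.*

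**Fact 3.** *Let $G$ be an $m\times d$ standard Gaussian matrix with $d\le m$ and smallest singular value $s_{\min}$.*

*(a) (Davidson & Szarek, 2001, Theorem II.13.) For $t\ge0$,*

$$
\mathbb P(s_{\min}\le\sqrt m-\sqrt d-t)\le e^{-t^2/2}.
$$

*(b) (Halko et al., 2011, Proposition 10.4.) If $2\le d\le m-4$ and $t\ge1$, then*

$$
\mathbb P\Big(\frac1{s_{\min}}\ge\frac{e\sqrt m}{m-d+1}\,t\Big)\le t^{-(m-d+1)}.
$$
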